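# Optimal Generalization Bounds for Causal Regression: Exact Limits, Sample Complexity and Implicit Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds control the unobservable loss of a causal model by observable quantities, but the known bounds leave a gap that does not close as the sample grows. We determine exactly how much of this gap is necessary, for general model classes and losses. Each class has a *sensitivity closure*, which consists of the hidden confounding that the class can imitate on finite samples. Every valid generalization bound is also a valid sensitivity analysis over this closure. One explicit bound converges to the sharp sensitivity bound at every distribution. A combinatorial counterpart, the *confounding dimension*, gives the exact limiting minimax risk of causal learning. For finite-dimensional states it also determines the sample complexity up to a polynomial. None of these results requires ignorability, positivity or an identifiable loss.

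## 1. Introduction

Causal regression uses covariates $X$ to predict a potential outcome $Y^a$ or an individual effect $Y^1-Y^0$. The data contain only the treatment $T$ and the outcome $Y^T$. So the *complete loss* of a predictor, meaning its expected loss over the whole population, cannot be measured on a test set.

Csillag, Struchiner and Goedert (2024) bound the complete loss by the observed loss plus $\lambda\Delta+\sigma^2/4\lambda$, where $\Delta$ is a $\chi^2$ measure of confounding. They make the bound empirical using a propensity model and Rademacher complexities, and extend it to effects under absolute and quantile losses. They ask how well causal relations can be learned, from how many samples, and at what cost when the causal assumptions fail. Their upper bounds do not identify the best achievable guarantee. They also set aside interactions between the two outcome models.

We answer these questions for general models. The starting point is that a rich class of functions of $X$ can reproduce, on a finite sample, dependence on a variable that was never recorded. We prove that this is the only way in which the complexity of a class causes error that persists in large samples.

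**Theorem 1.1 (Informal).** *For every model, loss and data distribution,*

$$\text{limit of the tightest valid generalization bound}\;=\;\text{sharp sensitivity bound over the model's closure}.$$

*A single procedure attains this limit at all distributions.*

**Theorem 1.2 (Informal).** *Let $D(r)$ be the confounding dimension at risk level $r$. The minimax risk converges to $\sup\{r:D(r)=\infty\}$. Reaching risk $r-\varepsilon$ requires $\Omega(\sqrt{\varepsilon D(r)})$ samples. For finite-dimensional states, $\mathrm{poly}(D(r),1/\varepsilon)$ samples suffice to reach $r+\varepsilon$.*

Our main contributions are:

- The optimal bound at each distribution, including for real outcomes and losses that are not identified (Theorem 2.3).
- The exact limit of distribution-free causal learning, with sample-size guarantees for learners and for bounds (Theorem 2.5 and its corollaries).
- A trichotomy for convex effect losses under rank preservation. The optimal bound is the loss under the countermonotone, independent or comonotone coupling, according as zero, one or two arms have limited complexity (Proposition 3.2).
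- Optimal agnostic learning for every counterfactual loss and every closed pointwise sensitivity model on finitely many outcomes (Proposition 3.3).

**Related work.** Robins and Ritov (1997) showed that ignorability alone does not permit uniformly accurate estimation. Barber (2020) proved limits on distribution-free inference by a resampling argument, which we use for the necessity half of Theorem 2.3. Tao, Zhou and Yang (2026) prove an impossibility result for individual effect prediction. Our results identify the obstruction for a general model and show that the resulting limit is attained.

Valid and sharp bounds are known for particular identification problems (Dorn, Guo and Kallus, 2021; Ji, Lei and Spector, 2023). Cai et al. (2025) characterize identifiable average effects, and Koch and Imai (2025) characterize identifiable counterfactual losses. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain sharp rates for the partially linear model under complexity budgets. Those rates are finer than ours where they apply, but they concern an identified target.

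In learning theory, the closest results are the mutual dimensions of Hu and Peale (2023) and the characterization of achievable multiclass errors by Bressan et al. (2025). Both work with observed labels. Our closure is related to almost-sure shattering (Talagrand, 1987) and to realizability for partial concepts (Alon et al., 2021). The proof of Theorem 2.5 combines the conditioning technique of Montanari (2008) and Raghavendra and Tan (2012) with the counting of shattered sets in Alon et al. (1997, 2021).

## 2. Optimal Bounds for Causal Regression

Covariates lie in a Polish space $\mathcal X$. The rest of an observation, $O$, lies in a compact metric space $\mathcal O$. A *state* $\theta$ describes the causal mechanism at one covariate value. States form a compact metric space $(\Theta,\rho)$, and each state induces a law $q(\theta)$ for $O$ that is weakly continuous in $\theta$. In the basic example, $\theta$ is a law of $(T,Y^0,Y^1)$ and $q(\theta)$ is the law of $(T,Y^T)$.

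A *model* is a nonempty class $\mathcal F$ of measurable maps $F:\mathcal X\to\Theta$. The data are i.i.d., with $X\sim P$ and $O\mid X\sim q(F(X))$ for some $F\in\mathcal F$. As in PAC learning, $P$ is arbitrary.

Assumptions such as ignorability, overlap or a fixed copula restrict $\Theta$. Assumptions such as smoothness, a shared representation or a simple effect function restrict $\mathcal F$. Write

$$\delta_k(x_{1:k},\theta_{1:k})=\inf_{F\in\mathcal F}\max_{i\le k}\rho(F(x_i),\theta_i).$$

**Assumption 2.1.** Each $\delta_k$ is Borel. In addition, either $q$ is continuous in total variation (TV), or every trace $\{(F(x_1),\dots,F(x_k)):F\in\mathcal F\}$ is closed.

We impose this throughout. TV-continuity is automatic when $\mathcal O$ is finite.

**Definition 2.2 (Sensitivity closure).** The closure $\overline{\mathcal F}$ is the set of laws $\Lambda$ on $\mathcal X\times\Theta$ such that, for every $k$, we have $\delta_k=0$ almost surely under $\Lambda^{\otimes k}$. We write $Q_\Lambda$ for the law of $(X,O)$ when $(X,\theta)\sim\Lambda$ and $O\mid X,\theta\sim q(\theta)$.

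The law of $(X,F(X))$ always belongs to $\overline{\mathcal F}$. Under other members, $\theta$ remains random given $X$ and acts as a hidden confounder. The closure contains exactly those laws for which no finite sample could refute the model, even if the states were revealed to any finite precision.

### 2.1 The tightest valid bound

Let $\varphi:\mathcal X\times\Theta\to[0,1]^p$ be measurable in $x$ and continuous in $\theta$. The target is $\Lambda\varphi=\int\varphi\,d\Lambda$. For example,

$$\varphi(x,\theta)=\mathbb E_\theta\,\ell(Y^1-Y^0,h(x))$$

gives the complete loss of $h$. Further coordinates can hold the losses of competing predictors or measures of confounding.

A random closed set $C_n$, computed from $n$ observations, is *valid* if it contains $\mathbb E\varphi(X,F(X))$ with probability at least $1-\alpha$ for every $P$ and every $F\in\mathcal F$. Here $\alpha\in(0,1)$ is fixed. A generalization bound $U_n$ is the case $p=1$, $C_n=(-\infty,U_n]$. Define

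$$I(Q)=\{\Lambda\varphi:\Lambda\in\overline{\mathcal F},\ Q_\Lambda=Q\}.$$

Our procedure inverts moment tests, a classical device in partial identification (see Andrews and Shi, 2013). Fix continuous functions $g_1,g_2,\dots:\mathcal X\times\mathcal O\to[0,1]$ whose integrals determine probability laws. Put

$$\bar g_l(x,\theta)=\int g_l(x,o)\,q(\theta)(do),\qquad t_n=\sqrt{\frac{\log(2(n+p)n^2/\alpha)}{2n}}.$$

Call $\theta_{1:n}$ *plausible* if $\delta_n(X_{1:n},\theta_{1:n})=0$ and

$$\Big|\frac1n\sum_{i=1}^n\big(g_l(X_i,O_i)-\bar g_l(X_i,\theta_i)\big)\Big|\le t_n\qquad\text{for all }l\le n.$$

Let $\widehat C_n$ consist of all points within sup-distance $t_n$ of $\frac1n\sum_i\varphi(X_i,\theta_i)$ for some plausible $\theta_{1:n}$.

**Theorem 2.3 (Optimal generalization bound).** *Let the data have law $Q=Q_{\Lambda_0}$ for some $\Lambda_0\in\overline{\mathcal F}$.*

*(a) For every $n$, every valid $C_n$ and every $z\in I(Q)$, we have $\mathbb P[z\in C_n]\ge1-\alpha$.*

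*(b) The set $\widehat C_n$ is valid for every $n$, and its Hausdorff distance to $I(Q)$ tends to zero almost surely.*

In particular, every valid upper bound is at least $\sup I(Q)$ with probability at least $1-\alpha$, while $\sup\widehat C_n\to\sup I(Q)$. Valid intervals can shrink to the complete loss at $Q$ if and only if $I(Q)$ is a single point.

### 2.2 Learning and sample complexity

We now seek guarantees that are uniform over distributions. Let $\mathcal A$ be a set of $K\ge2$ predictions. Let $L(\theta,a)\in[0,1]$ be the expected loss of predicting $a$ in state $\theta$. In this subsection we assume

$$\mathrm{TV}(q(\theta),q(\theta'))\le\rho(\theta,\theta'),\qquad |L(\theta,a)-L(\theta',a)|\le\rho(\theta,\theta').$$

This covers finite outcome sets and compact TV-continuous families of real outcomes. The minimax risk over possibly randomized learners is

$$R_n=\inf_{\hat h}\ \sup_{P,\ F\in\mathcal F}\ \mathbb E\,L(F(X),\hat h(X)).$$

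Regret against a benchmark class is included, by storing the benchmark's prediction in the state. For a law $\nu$ on $\Theta$, let $q(\nu)$ and $L(\nu,a)$ denote the averages under $\nu$.

**Definition 2.4 (Confounding dimension).** Points $x_1,\dots,x_d$, possibly repeated, are *$(r,\zeta)$-shattered* if there are a probability vector $(w_j)$ on at most $K$ *worlds* and finitely supported laws $\nu_i^j$ on $\Theta$ such that:

1. $\mathrm{TV}(q(\nu_i^j),q(\nu_i^{j'}))\le\zeta$ for all $i,j,j'$.
2. $\min_a\sum_jw_jL(\nu_i^j,a)\ge r$ for all $i$.
3. For every $j$ and every choice of $\theta_i\in\operatorname{supp}\nu_i^j$, some $F\in\mathcal F$ has $\rho(F(x_i),\theta_i)\le\zeta$ for all $i$.

Let $d(r,\zeta)$ be the supremum of such $d$. Let $D(r)=\sup\{d\ge1:d(r,1/d)\ge d\}$. In both cases $\sup\emptyset=0$.

Conditions 1 and 2 describe a hidden-confounding problem with no covariates: the worlds look alike, and no prediction does well on average over them. Condition 3 says that $\mathcal F$ can imitate every assignment of the confounder within each world.

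**Theorem 2.5 (Sample complexity).** *Let $r\ge0$, $\varepsilon,\zeta\in(0,1]$ and $d=d(r,\zeta)$.*

*(a) If $d\ge1$, then for every $n$,*
$$R_n\ge r-(2n+1)\zeta-\frac{n(n+1)}{2d}.$$

*(b) Let $b=\min\{\varepsilon,\zeta\}/16$ and let $N$ be the size of a $b$-net of $\Theta$. For a universal constant $C$,*
$$n\ge(d+1)(NK/b)^{CK}\quad\Longrightarrow\quad R_n\le r+\varepsilon.$$

The model enters (b) only through the linear factor $d+1$.

**Corollary 2.6 (Exact limit).** *We have $\lim_nR_n=\sup\{r\ge0:D(r)=\infty\}$. Moreover, let $n(r)=\min\{n\ge1:R_n\le r\}$. Then*

$$n(r-\varepsilon)\ge\tfrac12\sqrt{\varepsilon D(r)}.$$

*If the covering numbers of $\Theta$ grow polynomially, then for some $C'$ depending only on $\Theta$ and $K$,*

$$n(r+\varepsilon)\le\big((D(r)+2)/\varepsilon\big)^{C'}.$$

The same theorem shows when bounds become uniformly narrow. Let $\varphi:\Theta\to[0,1]$ be $1$-Lipschitz. For $g>0$, define $d_\varphi(g,\zeta)$ as in Definition 2.4, with two worlds and with condition 2 replaced by $\varphi(\nu_i^2)-\varphi(\nu_i^1)\ge g$.

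**Corollary 2.7 (Uniform width).** *For $\zeta<1$, a valid interval of width $g+\varepsilon$ exists once*

$$n\ge C''(d_\varphi(g,\zeta)+1)\log(2/\alpha),$$

*where $C''$ depends only on $\varepsilon,\zeta,\Theta$. If $d_\varphi(g,\zeta)=\infty$ for all $\zeta>0$ and $\alpha<1/2$, then no valid interval has a fixed width below $g$, whatever $n$ is.*

## 3. Applications

Call a class of real functions *simple* if its fat-shattering dimension is finite at every scale. Call a class of conditional distributions on $[0,1]$ simple if, for each $k$, its class of $k$-th conditional moments is simple. Call a class *free* if it can take arbitrary admissible values on any finite set of distinct points.

On a cube, for example, the functions with a given Lipschitz constant form a simple class. The class of all continuous functions is free.

### 3.1 Outcome regression

Fix a predictor of $Y^a$ and a binary loss, and assume ignorability. A state is a pair $(e,\mu)\in[\eta,1-\eta]\times[0,1]$, where $0\le\eta<1/2$. Here $e$ is the probability of treatment $a$ and $\mu$ is the expected loss. We observe whether $T=a$ and, if so, the loss. Take $\mathcal F=\mathcal E\times\mathcal M$ and $\varphi=\mu$.

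**Proposition 3.1.** *Let $e(\cdot),\mu(\cdot)$ be the true functions.*

*(a) If both classes are free and $P$ has no atoms, then*
$$\sup I(Q)=\mathbb E\min\Big\{\frac{e(X)\mu(X)}{\eta},\ 1-\frac{e(X)(1-\mu(X))}{1-\eta}\Big\},$$
*where the first entry is omitted if $\eta=0$.*

*(b) If $\eta>0$ and either class is simple, then $I(Q)=\{\mathbb E\mu(X)\}$.*

*(c) The conclusion of (b) also holds for every $P$ on $[0,1]^2$ in the following case. We have $\eta>0$, the functions in $\mathcal E$ are nondecreasing in both coordinates, and those in $\mathcal M$ are nondecreasing in the first and nonincreasing in the second.*

At $\eta=0$, part (a) is the worst-case bound of Manski (1990). No valid bound improves on it in that model, whatever propensity score it fits. In part (c), both classes can have infinite dimension, yet our bound converges to the complete loss.

### 3.2 Treatment effects beyond the mean squared loss

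Consider a trial in which $T$ is a fair coin and outcomes lie in $[0,1]$. Assume rank preservation. A state is then a pair of laws $(G_0,G_1)$, and $Y^a=G_a^{-1}(V)$ for a common uniform variable $V$. Let $\mathcal F=\mathcal G_0\times\mathcal G_1$.

Fix $h:\mathcal X\to[-1,1]$ and a convex $\psi:\mathbb R\to\mathbb R$ that maps $[-2,2]$ into $[0,1]$. The target is $\mathbb E\psi(Y^1-Y^0-h(X))$. Let $J_{\rm co}$, $J_{\rm ind}$ and $J_{\rm counter}$ be its values when the true conditional marginals are coupled comonotonically, independently and countermonotonically. The true loss is $J_{\rm co}$, and it is identified.

**Proposition 3.2 (Trichotomy).** *If $P$ has no atoms, then*

$$\sup I(Q)=\begin{cases}J_{\rm counter}&\text{if both classes are free},\\ J_{\rm ind}&\text{if one is simple and the other is free},\\ J_{\rm co}&\text{if both are simple}.\end{cases}$$

For example, let both outcomes be uniform and independent of $X$. Every individual effect is then zero, and $h=0$ is a perfect predictor. The best certifiable values of its mean absolute error in the three cases are $1/2$, $1/3$ and $0$. For every quantile loss they are $1/4$, $1/6$ and $0$.

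### 3.3 Agnostic learning under hidden confounding

Let outcomes take finitely many values. Let $\mathcal K$ be any nonempty closed set of laws of $(T,Y^0,Y^1)$, and assume only that the conditional law given $X$ lies in $\mathcal K$. Let $\ell(\pi,a)$ be the expectation under $\pi$ of any $[0,1]$-valued loss of predicting $a\in\mathcal A$. Write $\mathrm{Risk}$ for the corresponding complete loss. For $\kappa\ge1$, define

$$v_\kappa=\sup_{q_0\in q(\operatorname{conv}\mathcal K)}\ \min_{t}\ \max_{\substack{\pi\in\operatorname{conv}\mathcal K\\ q(\pi)=q_0}}\Big[\sum_at_a\ell(\pi,a)-\kappa\min_a\ell(\pi,a)\Big],$$

where $t$ ranges over probability vectors on $\mathcal A$. This quantity involves neither covariates nor samples.

**Proposition 3.3.** *For each $\varepsilon>0$ there is a constant $C_0$, depending only on $\varepsilon,\kappa,\mathcal K,\ell$, with the following property. For every countable class $\mathcal H$ of predictors with Natarajan dimension $d_{\mathcal H}$, some learner uses $C_0(d_{\mathcal H}+1)$ samples and satisfies*

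$$\mathbb E\,\mathrm{Risk}(\hat h)\le\kappa\inf_{h\in\mathcal H}\mathrm{Risk}(h)+v_\kappa+\varepsilon.$$

*If $\mathcal X$ is infinite and $\mathcal H$ contains the constants, no learner achieves an additive term below $v_\kappa$ at any sample size.*

This gives the whole trade-off between multiplicative and additive error. It places no complexity restriction on the propensity or on the outcome distributions.

## 4. Conclusion

A valid generalization bound must guard against all hidden confounding that its model can imitate, and asymptotically it need guard against nothing else. The same mechanism determines the limit of minimax learning.

The limits we obtain are exact, but the finite-sample guarantees are coarser. Theorem 2.3 gives no convergence rate, and the factor in Theorem 2.5(b) is exponential in the number of predictions. We make no claim of computational efficiency.

## A. Theoretical Results

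### A.1 The tightest valid bound

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. with law $P$. Let $f(x_{1:k},\theta_{1:k})$ be bounded, measurable in $x$ and continuous in $\theta$. Almost surely, the following holds simultaneously for all arrays $(\theta_{n,i})$. If the empirical laws $\Lambda_n$ of $(X_i,\theta_{n,i})_{i\le n}$ converge weakly to $\Lambda$ along a subsequence, then $\int f\,d\Lambda_n^{\otimes k}\to\int f\,d\Lambda^{\otimes k}$ along it.*

*Proof.* The map $x\mapsto f(x,\cdot)$ is bounded and Borel, with values in the separable Banach space $C(\Theta^k)$. Bounded continuous maps are dense in $L^1(P^{\otimes k};C(\Theta^k))$. Hence there are bounded, jointly continuous $f_j$ such that $e_j(x)=\|f(x,\cdot)-f_j(x,\cdot)\|_\infty$ has integral at most $1/j$.

Let $P_n$ be the empirical law of the covariates. Almost surely, $P_n\to P$ weakly and $\int e_j\,dP_n^{\otimes k}\to\int e_j\,dP^{\otimes k}$ for all $j$. The latter is the strong law for bounded V-statistics. This event does not depend on the array.

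On this event, $\Lambda$ has marginal $P$ and the integrals of each $f_j$ converge. The limit superior of the error for $f$ is therefore at most $2/j$, for every $j$. ∎

**Proof of Theorem 2.3(a).** Write $z=\Lambda\varphi$ with $\Lambda\in\overline{\mathcal F}$ and $Q_\Lambda=Q$. Draw $M$ i.i.d. pairs $(X_i,\theta_i)$ from $\Lambda$, with empirical law $\Lambda_M$. Almost surely $\delta_M=0$. We claim that, for every $\gamma>0$,

$$Q_{\Lambda_M}^{\otimes n}\big[\operatorname{dist}(\Lambda_M\varphi,C_n)\le\gamma\big]\ge1-\alpha.\tag{1}$$

If traces are closed, some $F\in\mathcal F$ has $F(X_i)=\theta_i$ for all $i$. Then (1) follows from validity at this $F$ and the empirical covariate law. If instead $q$ is TV-continuous, choose $F_j$ with $F_j(X_i)\to\theta_i$ for all $i$. The targets converge and the observed laws converge in TV, so (1) again follows.

A sample from $Q_{\Lambda_M}^{\otimes n}$ is obtained by drawing $n$ indices with replacement and generating an observation at each. Conditional on the indices being distinct, its law averaged over $\Lambda_M$ is $Q^{\otimes n}$. Averaging (1) therefore gives

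$$Q^{\otimes n}[\operatorname{dist}(z,C_n)\le2\gamma]\ge1-\alpha-\frac{n^2}{M}-\mathbb P\big[\|\Lambda_M\varphi-z\|_\infty>\gamma\big].$$

Let $M\to\infty$ and then $\gamma\to0$. Since $C_n$ is closed, the claim follows. ∎

**Proof of Theorem 2.3(b).** Take any $\Lambda\in\overline{\mathcal F}$ and generate the data together with their states. These states satisfy $\delta_n=0$ almost surely. Apply Hoeffding's inequality to each of the $n$ moment conditions, conditionally on covariates and states, and to each coordinate of $\varphi$. This gives

$$\mathbb P[\Lambda\varphi\notin\widehat C_n]\le2(n+p)e^{-2nt_n^2}=\alpha/n^2.$$

So $\widehat C_n$ is valid. By Borel–Cantelli, each point of a countable dense subset of $I(Q)$ eventually lies in $\widehat C_n$. Since $I(Q)$ is totally bounded, $\sup_{z\in I(Q)}\operatorname{dist}(z,\widehat C_n)\to0$ almost surely.

For the other direction, work on the probability-one event where:

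- $P_n\to P$ weakly;
- the empirical mean of every $g_l$ tends to $\int g_l\,dQ$;
- Lemma A.1 holds for all $\delta_k$, all $\bar g_l$ and all coordinates of $\varphi$.

Suppose that points $z_n\in\widehat C_n$ stay a fixed distance from $I(Q)$ along a subsequence. Let $\Lambda_n$ be the empirical law of a plausible array that witnesses $z_n$. The covariate marginals converge and $\Theta$ is compact, so a further subsequence converges weakly to some $\Lambda$.

Since $\delta_n=0$ on the array, $\int\delta_k\,d\Lambda_n^{\otimes k}=0$ for every $k$. Lemma A.1 gives $\int\delta_k\,d\Lambda^{\otimes k}=0$, so $\Lambda\in\overline{\mathcal F}$. Plausibility gives $\int\bar g_l\,d\Lambda=\int g_l\,dQ$ for every $l$, so $Q_\Lambda=Q$. Finally $z_n\to\Lambda\varphi\in I(Q)$, a contradiction. ∎

### A.2 Sample complexity

**Proof of Theorem 2.5(a).** Take $d$ shattered points. If the dimension is infinite, take arbitrarily many. Let $P$ be the law of $x_i$ for a uniform index $i$. Draw a world $j\sim w$, draw $\theta_i\sim\nu_i^j$ independently, and choose $F$ by condition 3.

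Replacing each $F(x_i)$ by $\theta_i$ changes the expected loss by at most $(n+1)\zeta$. The $n$ training indices and the test index are distinct except with probability at most $n(n+1)/2d$.

Given distinct indices and $j$, the training observations are independent with laws $q(\nu_i^j)$, and they are independent of the test state. Replacing these laws by $q(\nu_i^1)$ costs at most $n\zeta$. The prediction is then independent of both $j$ and the test state, given the indices. By condition 2, its expected loss is at least $r$. ∎

**Proof of Theorem 2.5(b).** Assume $d<\infty$. We suppose $R_n>r+\varepsilon$ and show that independent draws from a least favorable posterior would shatter more than $d$ points.

*Parameters.* Let $\Sigma$ be the $b$-net, and put

$$M=\lceil32\varepsilon^{-2}\log K\rceil,\qquad B=\lceil K/b\rceil.$$

Let $\mathcal W$ be the set of probability vectors on $\{1,\dots,M\}$ with at most $K$ nonzero entries, all multiples of $1/B$. Then $|\mathcal W|\le(M(B+1))^K$. Set

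$$A=\frac{16|\mathcal W|N^{2K}}{\varepsilon b^K},\qquad c=\lceil(4ANK)^2\rceil,\qquad k=c(d+1).$$

For a large enough universal $C$, the hypothesis on $n$ implies

$$n\ge k+\frac{32M^2k\log N}{(\varepsilon b)^2}.\tag{2}$$

*Step 1: reduction to a finite game.* Let $\gamma=b/(n+2)$ and fix a finite $\gamma$-net $\Theta_\gamma$. For $x\in\mathcal X^{n+1}$, put

$$\mathcal T(x)=\{v\in\Theta_\gamma^{n+1}:\delta_{n+1}(x,v)\le\gamma\}.$$

In the game, nature chooses $v\in\mathcal T(x)$, and the $O_i\sim q(v_i)$ are drawn independently. A uniform permutation $\pi$ of $\{1,\dots,n+1\}$ and a uniform $t\in\{0,\dots,n-k\}$ are drawn independently of these. The player sees

$$Z=(\pi,t,O_{\pi(1)},\dots,O_{\pi(t)}),$$

chooses $a$, and pays $L(v_{\pi(t+1)},a)$. Let $V(x)$ be the minimax value.

A learner can simulate this game. It draws $\pi$ and $t$, places the test covariate at index $\pi(t+1)$, and places the training covariates at the remaining indices. The resulting list $x$ is i.i.d. and independent of $(\pi,t)$. The learner then plays a strategy that is within $\gamma$ of optimal for $\mathcal T(x)$. This rule is measurable, because $\mathcal T(x)$ is measurable and takes finitely many values.

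Rounding the true states to $\Theta_\gamma$ costs at most $(n+1)\gamma$. Hence $R_n\le\sup_xV(x)+b$.

Fix $x$ with $V(x)>r+\varepsilon-b$. Nature has finitely many strategies, so the minimax theorem provides a prior on $v$ with

$$\mathbb E\min_a\mathbb E[L(v_{\pi(t+1)},a)\mid Z]=V(x).\tag{3}$$

All probabilities below refer to this prior.

*Step 2: a few hidden states reveal little about a further observation.* For $s=1,\dots,k$, let $i_s=\pi(n+2-s)$ and let $\sigma_s\in\Sigma$ be the rounding of $v_{i_s}$. None of the $i_s$ is among $\pi(1),\dots,\pi(t+1)$.

Swapping positions $t+1$ and $n+2-s$ of $\pi$ preserves its law. The swap leaves the observed indices and $i_1,\dots,i_{s-1}$ unchanged. So (3) also holds with $i_s$ in place of $\pi(t+1)$. The same swap, followed by the chain rule for mutual information, gives

$$\begin{aligned}
\mathsf I(O_{i_s};\sigma_{<s}\mid Z)&=\mathsf I(O_{\pi(t+1)};\sigma_{<s}\mid Z)\\
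&=\frac{\mathsf I(O_{\pi(1)},\dots,O_{\pi(n-k+1)};\sigma_{<s}\mid\pi)}{n-k+1}\le\frac{k\log N}{n-k+1}.
\end{aligned}$$

Let $\bar q_s$ be the law of $O_{i_s}$ given $Z$, and let $q_s$ be its law given $(Z,\sigma_{<s})$. Pinsker's inequality, Jensen's inequality and (2) give

$$\mathbb E\,\mathrm{TV}(q_s,\bar q_s)\le\frac{\varepsilon b}{8M}.\tag{4}$$

Let $\nu_s$ be the law of $\sigma_s$ given $(Z,\sigma_{<s})$. Since $q_s=\mathbb E[q(v_{i_s})\mid Z,\sigma_{<s}]$, we have $\mathrm{TV}(q(\nu_s),q_s)\le b$.

*Step 3: posterior draws form confounded worlds.* Given $Z$, draw $M$ independent copies $\sigma^1,\dots,\sigma^M$ of the sequence $\sigma$. Let $\nu_s^j$ be the conditional law of $\sigma_s^j$ given $(Z,\sigma_{<s}^j)$, and put

$$H_s=\min_a\frac1M\sum_jL(\nu_s^j,a).$$

Given $Z$, the summands are i.i.d. with mean $\mathbb E[L(\sigma_s,a)\mid Z]$. By (3) and Hoeffding's maximal inequality,

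$$\mathbb EH_s\ge V(x)-b-\sqrt{\frac{\log K}{2M}}\ge r+\frac{3\varepsilon}4.$$

Since $H_s\le1$, we get $\mathbb P[H_s\ge r+\varepsilon/2]\ge\varepsilon/4$. Combining this with (4), Markov's inequality and a union bound, with probability at least $\varepsilon/8$ we have

$$H_s\ge r+\varepsilon/2\quad\text{and}\quad\mathrm{TV}(q(\nu_s^j),\bar q_s)\le2b\ \text{ for all }j.\tag{5}$$

Suppose (5) holds. The matrix game with entries $L(\nu_s^j,a)$ has $K$ columns and value at least $r+\varepsilon/2$. A basic optimal strategy for the row player uses at most $K$ rows. Round it to some $w\in\mathcal W$, at a cost of at most $b$.

Obtain $\tilde\nu_s^j$ from $\nu_s^j$ by deleting atoms of mass below $b/N$ and renormalizing. This moves each law by at most $b$ in TV. Therefore, for $j,j'\in\operatorname{supp}w$,

$$\mathrm{TV}(q(\tilde\nu_s^j),q(\tilde\nu_s^{j'}))\le\zeta,\qquad\min_a\sum_jw_jL(\tilde\nu_s^j,a)\ge r,\tag{6}$$

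because $6b\le\zeta$ and $2b\le\varepsilon/2$.

Call step $s$ *$w$-good* if (6) holds. This event is determined by $Z$ and the histories of the copies before step $s$. By the pigeonhole principle, there is a fixed $w\in\mathcal W$ such that

$$\mathbb E[\text{number of }w\text{-good steps}]\ge\frac{\varepsilon k}{8|\mathcal W|}.\tag{7}$$

Fix this $w$ and let $J$ be its support.

*Step 4: many good steps force shattering.* Call a product set $S=\prod_{j\in J}S^j\subseteq\Sigma^J$ *admissible* if some laws with supports $S^j$ satisfy (6). There are at most $2^{NK}$ admissible sets.

Write $\xi_s=(\sigma_s^j)_{j\in J}$. Let $\mathcal V_s$ be the support of $(\xi_1,\dots,\xi_k)$ given $(Z,\xi_{\le s})$. Let $\Phi_s$ count the pairs $(E,(S_u)_{u\in E})$ such that:

- $E\subseteq\{s+1,\dots,k\}$ and each $S_u$ is admissible;
- the projection of $\mathcal V_s$ onto $E$ contains $\prod_{u\in E}S_u$.

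The sequence $\Phi_s$ is nonincreasing. It is at least $1$, because $E=\emptyset$ is always counted.

Every pair counted by $\Phi_0$ shows that the points $(x_{i_u})_{u\in E}$ are $(r,\zeta)$-shattered. Conditions 1 and 2 hold by admissibility. For condition 3, extend a pattern for world $j$ to an element of $\prod_uS_u$. Some member of $\mathcal V_0$ realizes this element, and its $j$-th component is the rounding of some $v\in\mathcal T(x)$. The pattern is therefore within $b+2\gamma\le\zeta$ of a member of $\mathcal F$. Thus $|E|\le d$, and

$$\Phi_0\le\sum_{u\le d+1}\binom ku2^{NKu}\le\big(ec\,2^{NK}\big)^{d+1}.\tag{8}$$

Consider a $w$-good step $s$, and let $S=\prod_{j\in J}\operatorname{supp}\tilde\nu_s^j$. For $y\in S$, let $\Phi(y)$ be the value that $\Phi_s$ takes if $\xi_s=y$. Suppose that $m_1$ pairs are counted for some but not all $y\in S$, and that $m_2$ pairs are counted for all $y\in S$.

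All of these pairs are counted by $\Phi_{s-1}$. Each pair of the second kind yields one more, obtained by adjoining $s$ with $S_s=S$. Hence $\Phi_{s-1}\ge m_1+2m_2$, and

$$\sum_{y\in S}\Phi(y)\le(|S|-1)m_1+|S|m_2\le\big(|S|-\tfrac12\big)\Phi_{s-1}.$$

Since $|S|\le N^K$, some $y\in S$ has $\Phi(y)\le(1-\frac1{2N^K})\Phi_{s-1}$. Given $Z$ and all the histories, $\xi_s$ has law $\bigotimes_{j\in J}\nu_s^j$. So it equals this $y$ with probability at least $(b/N)^K$.

Each good step thus lowers $\log\Phi$ by at least $b^K/(2N^{2K})$ in conditional expectation, and no step raises it. With (7) and (8),

$$\frac kA\le\mathbb E\log\Phi_0\le(d+1)(1+\log c+NK).$$

This gives $c\le3ANK\sqrt c$, which contradicts the choice of $c$. ∎

**Proof of Corollary 2.6.** If $d(r,1/d)\ge d$, Theorem 2.5(a) gives $R_n\ge r-4n^2/d$. This proves the lower bound on $n(r-\varepsilon)$. It also shows that $R_n\ge r$ for all $n$ when $D(r)=\infty$.

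If $D=D(r)$ is finite, then $d(r,1/(D+1))\le D$. Theorem 2.5(b) with $\zeta=1/(D+1)$ gives $\lim_nR_n\le r$, and it gives the polynomial bound when $N$ is polynomial in $1/b$. ∎

**Proof of Corollary 2.7.** Add to the state a sign $s\in\{\pm1\}$, with the discrete metric. The sign is constant in $x$ and does not affect $q$. Take $\mathcal A=\{0,1\}$ and

$$L((\theta,s),a)=\tfrac12\big(1+s(a-\varphi(\theta))\big).$$

Suppose at least two points are $(\frac12+\frac g4,\zeta)$-shattered. By condition 3, each world uses a single sign throughout. By condition 2, there must be two worlds with opposite signs, say $+1$ in world 1.

Condition 2 extends linearly to $a\in[0,1]$. At $a=\frac12(\varphi(\nu_i^1)+\varphi(\nu_i^2))$, it gives $\varphi(\nu_i^2)-\varphi(\nu_i^1)\ge g$. The dimension of the new problem is therefore at most $\max\{1,d_\varphi(g,\zeta)\}$.

Theorem 2.5(b), applied with accuracy $\varepsilon/16$, gives a learner of risk at most $\frac12+\frac g4+\frac\varepsilon8$ for both signs. Its prediction at a fresh point has mean within $g/2+\varepsilon/4$ of the target. Average this prediction over $\lceil8\varepsilon^{-2}\log(2/\alpha)\rceil$ independent batches. By Hoeffding's inequality, the interval of radius $(g+\varepsilon)/2$ around the average is valid.

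For the converse, use the construction from Theorem 2.5(a) in each of the two worlds, and let $d\to\infty$ and $\zeta\to0$. The TV distance between the two data laws tends to zero. In world $j$, the target concentrates at $z_j=\frac1d\sum_i\varphi(\nu_i^j)$, and $z_2-z_1\ge g$. A valid interval must therefore come within $o(1)$ of both $z_1$ and $z_2$ with probability at least $1-2\alpha-o(1)$. A fixed width below $g$ is impossible. ∎

### A.3 Applications

**Lemma A.2.** *Let $\Lambda\in\overline{\mathcal F}$, and let $u_1,\dots,u_m$ be continuous real functions on $\Theta$. Suppose that, with positive probability, none of the laws of $u_l(\theta)$ given $X$ is a point mass. Then there are thresholds $c_l<c_l'$ such that, for every $k$, some points $x_1,\dots,x_k$ have the following property. For each $l$ and each $E\subseteq\{1,\dots,k\}$, some $F\in\mathcal F$ has $u_l(F(x_i))>c_l'$ for $i\in E$ and $u_l(F(x_i))<c_l$ for $i\notin E$.*

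*Proof.* There are rational thresholds and a set $B$ of positive probability on which all the events $\{u_l<c_l\}$ and $\{u_l>c_l'\}$ have positive conditional probability. For almost every $x\in B^k$, we have $\delta_k(x,\cdot)=0$ conditionally almost surely.

Each required pattern defines an open subset of $\Theta^k$ with positive conditional probability. That subset meets the closure of the trace, so it meets the trace. ∎

In particular, a coordinate that belongs to a simple class is a function of $X$ under every $\Lambda\in\overline{\mathcal F}$. The same holds for a simple class of conditional distributions, since moments determine laws on $[0,1]$.

**Proof of Proposition 3.1.** Write $(e',\mu')$ for the random state. Put $u=e(X)\mu(X)$ and $v=e(X)(1-\mu(X))$. The condition $Q_\Lambda=Q$ says that $X\sim P$ and

$$\mathbb E[e'\mu'\mid X]=u,\qquad\mathbb E[e'(1-\mu')\mid X]=v.$$

(a) Since $\eta\le e'\le1-\eta$, these identities give

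$$\mathbb E[\mu'\mid X]\le m:=\min\{u/\eta,\ 1-v/(1-\eta)\}.$$

To attain this value, use the state $(u/m,1)$ with probability $m$ and the state $(v/(1-m),0)$ otherwise. Omit a state if its probability is zero. Both propensities lie in $[\eta,1-\eta]$, by the definition of $m$ and because $\eta\le u+v\le1-\eta$. Sampled covariates are almost surely distinct and both classes are free, so this law belongs to $\overline{\mathcal F}$.

(b), (c) It suffices to show that, for almost every $X$, one of $e',\mu'$ is conditionally constant. In that case $u=e(X)\,\mathbb E[\mu'\mid X]$, and so $\mathbb E[\mu'\mid X]=\mu(X)$.

In (b), this follows directly from Lemma A.2. In (c), if it failed, the lemma would give two points shattered by both classes with constant thresholds. But any two points of the square are comparable in one of the two orders. The class that is monotone for that order cannot be high at the smaller point and low at the larger one. ∎

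**Proof of Proposition 3.2.** We use the rearrangement inequality of Cambanis, Simons and Stout (1976). For convex $\psi$ and fixed marginals, $\mathbb E\psi(Y^1-Y^0-c)$ is smallest under the comonotone coupling and largest under the countermonotone coupling.

Let $\Lambda\in\overline{\mathcal F}$ satisfy $Q_\Lambda=Q$. Then $\mathbb E_\Lambda[G_a\mid X]$ is the true conditional law of $Y^a$.

*Both classes simple.* By Lemma A.2, both $G_a$ equal the true conditional laws. Hence $\Lambda\varphi=J_{\rm co}$.

*One class simple,* say $\mathcal G_0$. Then $G_0$ is the true conditional law. In each state, the comonotone loss is at most the loss under $G_0\otimes G_1$. The latter is linear in $G_1$, so averaging gives $\Lambda\varphi\le J_{\rm ind}$.

For equality, let $G_1$ be the point mass at a draw from the true conditional law of $Y^1$. This law belongs to $\overline{\mathcal F}$, because $\mathcal G_1$ is free and sampled covariates are distinct.

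*Both classes free.* Given $X$, the law $\Lambda$ induces a coupling of the true marginals, so $\Lambda\varphi\le J_{\rm counter}$. For equality, draw $(y_0,y_1)$ from the countermonotone coupling and let $G_0,G_1$ be the point masses at $y_0,y_1$. This law belongs to $\overline{\mathcal F}$ for the same reason. ∎

**Proof of Proposition 3.3.** Take states $(\pi,a')\in\mathcal K\times\mathcal A$, with the maximum of the TV metric and the discrete metric. Let $\mathcal F$ consist of the maps $x\mapsto(\pi(x),h(x))$, where $\pi(\cdot)$ is any measurable map and $h\in\mathcal H$. The loss is

$$L((\pi,a'),a)=\ell(\pi,a)-\kappa\ell(\pi,a').$$

We apply Theorem 2.5 to $(L+\kappa)/(1+\kappa)$, but report risk levels on the original scale.

Suppose that at most $K$ laws $\pi_j\in\operatorname{conv}\mathcal K$ have the same observed law. By the definition of $v_\kappa$, for all weights $w$ and all predictions $a_j$,

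$$\min_a\sum_jw_j\big[\ell(\pi_j,a)-\kappa\ell(\pi_j,a_j)\big]\le v_\kappa.$$

By compactness, there is $\zeta\in(0,1)$ such that the left side is below $v_\kappa+\varepsilon/2$ whenever the observed laws are pairwise within $\zeta$.

Consider points that are $(v_\kappa+\varepsilon/2,\zeta)$-shattered. At each point, the benchmark coordinate must then be nonconstant in some world. By condition 3, the points where it is nonconstant in one fixed world are Natarajan-shattered by $\mathcal H$. Hence

$$d(v_\kappa+\varepsilon/2,\zeta)\le Kd_{\mathcal H},$$

and Theorem 2.5(b) gives the upper bound.

For the lower bound, fix $r<v_\kappa$ and choose $q_0$ whose inner minimax value exceeds $r$. The minimax theorem gives a prior on pairs $(\pi,a')$, with $\pi\in\operatorname{conv}\mathcal K$ and $q(\pi)=q_0$, under which every prediction has expected loss at least $r$.

Group these pairs by $a'$ and average $\pi$ within each group. This produces at most $K$ worlds with the same observed law. Each is a finite mixture of states with a constant benchmark prediction. The map $\pi(\cdot)$ is unrestricted and $\mathcal H$ contains the constants, so any finite set of distinct points is $(r,\zeta)$-shattered for every $\zeta>0$. Theorem 2.5(a) gives $R_n\ge r$ for all $n$. Let $r\uparrow v_\kappa$. ∎
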